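\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{theoremprime}{Theorem 1$'$}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}{\mathcal{R}_m}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Rademacher Complexity of Fourier Neural Operators\\ under Every Solid Multiplier Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
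\maketitle

\begin{abstract}
A Fourier neural operator (FNO) keeps most of its parameters in Fourier multipliers. We determine how the norm used to measure these multipliers governs generalization. The norm may be any norm that is monotone in the moduli of the coefficients. Let $\kappa_m$ be the largest Euclidean length of $m$ coefficients of a multiplier of norm one. On $m$ samples, the worst-case Rademacher complexity, generalization error and minimax excess risk of ReLU FNOs of unit capacity are all of order $\kappa_m/\sqrt m$. The constants grow at most polynomially with the depth, and do not depend on the norm, the resolution, the width or the number $K$ of modes. Thus a deep and wide FNO has the same rate as a single Fourier layer. For the $(p,q)$ group norms with $1/p+1/q\ge1$, the rate is $\min(K,m)^{(1/2-1/p)_+}m^{-1/2}$, and a bound free of width and modes exists exactly when $p<\infty$ and $1/p+1/q\ge1$. The proof writes each multiplier as an average of random phase rotations, so that the costs of the layers add instead of multiplying. The same method gives a resolution-free bound in terms of operator norms for every Lipschitz activation.
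\end{abstract}

\section{Introduction}

Neural operators learn maps between function spaces, such as the solution maps of partial differential equations. The Fourier neural operator (FNO) of \citet{Li21} is among the most widely used. It usually has far more parameters than training samples, and it is meant to work on arbitrarily fine grids. One would therefore like to bound its generalization error by the size of its weights, and not by their number or by the size of the grid.

\citet{Kim22} proposed capacities built from $(p,q)$ group norms for this purpose. They studied how the choice of $p$ and $q$, and the number $K$ of Fourier modes, affect generalization. Their bound depends on the resolution, charges a factor $K^{1-1/p}$ to the multiplier of every layer, and does not decrease with the sample size. This leaves open which norms control generalization, at what rate, and what the modes really cost. We answer these questions with upper and lower bounds, for the group norms and for a much larger family of norms.

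\subsection{Overview of FNOs}

An FNO lifts its input to $H$ channels, applies $D$ Fourier layers, and projects the channels to the output. A Fourier layer adds a local linear operator to a Fourier multiplier and applies an activation at each grid point.

A multiplier has two natural sizes. Its operator norm is its largest coefficient, and its Frobenius norm is the Euclidean length of all its coefficients. The two can differ greatly. A multiplier that decays like $|k|^{-s}$ in dimension $d$ has bounded operator norm, but its Frobenius norm diverges with $K$ when $s\le d/2$. A bound containing the product of the Frobenius norms pays for this divergence $D$ times. We show that it has to be paid only once, and only on about $m$ coefficients.

\subsection{Probably approximately correct (PAC) learning}

In PAC learning, the Rademacher complexity controls the gap between training error and expected error uniformly over a hypothesis class. For fully connected networks, \citet{NTS15} analyzed group norms and path norms, and found the condition $1/p+1/q\ge1$ for independence of the width. \citet{GRS18} reduced the explicit depth factor to $\sqrt D$ by removing layers inside an exponential moment; see also \citet{Sellke23}. \citet{BFT17} and \citet{NBS18} proved bounds in which only operator norms are multiplied. A recent size-independent bound under both Frobenius and operator norm constraints appears in arXiv:2612.08890. These results treat a layer as one matrix. On a grid of $N$ points, even the identity part of a Fourier layer has Frobenius norm of order $\sqrt N$.

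For neural operators, \citet{Benitez23} obtained a discretization-free Rademacher bound under regularity assumptions on the kernels. \citet{KLM24} and \citet{CSW26} derived learning rates from approximation by FNOs of controlled size, and arXiv:2612.42829 treats convolutional neural operators. For linear models, \citet{ST25} studied a single Fourier layer, and \citet{RST23} found the exponent $1/\max(p,2)$ for online learning of operators in a Schatten-$p$ ball. We are not aware of earlier matching bounds for deep nonlinear FNOs whose multipliers are not uniformly square summable.

\subsection{Our Contributions}

\begin{enumerate}
\item For every solid norm on the multipliers, we show that ReLU FNOs of capacity $\gamma$ have complexity of order $\gamma\kappa_m/\sqrt m$, up to a polynomial factor in the depth (Theorems \ref{thm:upper} and \ref{thm:lower}). The lower bound holds for every learning algorithm. The upper bound extends to activations such as GELU (Theorem 1$'$).
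\item For all $p,q\in[1,\infty]$ and all $N,H,K,m$, the group-norm class has complexity of order
\[
\gamma\,H^{(D+1)(1-1/p-1/q)_+}\,\frac{\min(K,m)^{(1/2-1/p)_+}}{\sqrt m},
\]
again up to a polynomial factor in the depth (Corollary \ref{cor:pq}). In particular, the exponent of $K$ does not grow with the depth.
\item For every Lipschitz activation, we prove a resolution-free bound that multiplies the operator norms of the layers and adds their stable ranks (Theorem \ref{thm:spectral}).
\item We show that a factor of about $\sqrt D$ is unavoidable in Theorems \ref{thm:upper} and \ref{thm:spectral} (Theorem \ref{thm:depth}).
\end{enumerate}

We follow \citet{GRS18} in removing layers inside an exponential moment. The new step removes a multiplier by writing it as the exact mean of a random phase rotation (Lemmas \ref{lem:linear} and \ref{lem:poisson}). It uses the change-of-measure inequality of PAC-Bayes theory \citep{McAllester99}. Unlike the PAC-Bayes argument of \citet{NBS18}, it never compares the network with a randomly perturbed network.

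\section{Preliminary}

\noindent{\bf Notation.} We write $x_+=\max(x,0)$ and $1/p+1/p^*=1$. The letter $C$ without a subscript denotes an absolute constant that may change between occurrences. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A linear contraction is a linear map of operator norm at most one.

\medskip
\noindent{\bf Discretization of data.} We use a uniform grid of $N=N_1\cdots N_d$ points on the torus $[0,2\pi)^d$. The space $L^2$ consists of the real functions on the grid, with $\ip uv=N^{-1}\sum_xu(x)v(x)$ and the associated norm $\|\cdot\|$. Inputs and outputs are scalar fields in $L^2$.

\medskip
\noindent{\bf Fourier transform.} Fix a set $\cK$ of $K$ frequencies $k\in\mathbb Z^d$ with $|k_j|<N_j/2$, containing at most one member of each pair $\{k,-k\}$. A \emph{multiplier} is a vector $R\in\mathbb C^{\cK}$, with $R_0$ real if $0\in\cK$. The operator $T_R$ on $L^2$ multiplies the Fourier coefficient at $k\in\cK$ by $R_k$, the one at $-k$ by $\overline{R_k}$, and all others by zero. By Parseval's identity, $\|T_R\|=\|R\|_\infty$. The same definition applies to $H$ channels, with $R_k\in\mathbb C^{H\times H}$ and $\|R\|_\infty=\max_k\|R_k\|$.

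\medskip
\noindent{\bf CNN layer.} Let $S_1=\mathrm{Id},S_2,\dots,S_c$ be the shifts in a convolution stencil of size $c$, with periodic or zero padding. Each is a contraction in both the $L^2$ norm and the maximum norm. The pointwise layer of \citet{Li21} is the case $c=1$.

\begin{definition}[FNO]
An FNO of depth $D\ge1$ and width $H$ is the map $h(a)=\sum_{j=1}^HQ_jv_{D,j}$, where
\[
v_{0,j}=P_ja,\qquad
v_{l,j}=\sigma\bigg(\sum_{j'=1}^H\Big(\sum_{t=1}^cA_{l,jj',t}S_t+T_{R_{l,jj'}}\Big)v_{l-1,j'}\bigg)\quad(l=1,\dots,D).
\]
The weights $P,Q,A$ are real and each $R_{l,jj'}$ is a multiplier. The activation $\sigma$ is $1$-Lipschitz and satisfies $\sigma(0)=0$.
\end{definition}

An $L$-Lipschitz activation is covered by dividing it by $L$ and multiplying the following weights by $L$. This multiplies the upper bounds on the Rademacher complexity by $L^D$.

\begin{definition}[Loss for FNO]
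Let $S=\{(a_i,u_i)\}_{i=1}^m$ be drawn independently from a distribution $\cD$. For $e=1,2$, put
\[
\mathcal L^{(e)}_{\cD}(h)=\E_{(a,u)\sim\cD}\|h(a)-u\|^e,\qquad
\mathcal L^{(e)}_S(h)=\frac1m\sum_{i=1}^m\|h(a_i)-u_i\|^e .
\]
\end{definition}

\section{Generalization bound for FNOs}

We first define the capacities. We then prove lemmas that remove one activation or one linear map at a time, and combine them into the upper bounds.

\subsection{Mathematical Setup}

\begin{definition}[Rademacher complexity]
For a class $\cH$ of maps from $L^2$ to $L^2$, let
\[
\Rad(\cH)=\sup_{a_i,\ell_i}\ \E_\epsilon\sup_{h\in\cH}\frac1m\sum_{i=1}^m\epsilon_i\,\ell_i(h(a_i)).
\]
The $\epsilon_i$ are independent uniform signs. The outer supremum is over inputs with $\|a_i\|\le1$ and $1$-Lipschitz losses $\ell_i:L^2\to\R$.
\end{definition}

\begin{definition}[Solid norms]
A norm $\|\cdot\|_E$ on multipliers is \emph{solid} if $\|R'\|_E\le\|R\|_E$ whenever $|R'_k|\le|R_k|$ for all $k$. We scale it so that $\|R\|_\infty\le\|R\|_E$ for all $R$. Its \emph{profile} is
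\[
\kappa_n=\max\Big\{\Big(\sum_{k\in\cK'}|R_k|^2\Big)^{1/2}:\ \|R\|_E\le1,\ \cK'\subset\cK,\ |\cK'|\le n\Big\}.
\]
Thus $\kappa_1\le1$, and $\kappa_{jn}\le\sqrt j\,\kappa_n$ for integers $j\ge1$. The \emph{effective depth} is
\[
\Delta=\min\{D,\lceil 1/(1-\kappa_1)\rceil\},
\]
with $\Delta=D$ when $\kappa_1=1$.
\end{definition}

All $\ell^p$, weighted $\ell^p$, Lorentz and Orlicz norms are solid.

\begin{definition}[Capacity and hypothesis classes]
Let $B_l$ be the $H\times H$ matrix with entries $\sum_t|A_{l,jj',t}|+\|R_{l,jj'}\|_E$. With absolute values taken entrywise, define
\[
\gamma_E(h)=|Q|^{\top}B_D\cdots B_1|P|,\qquad \cH_{E,\gamma}=\{h:\gamma_E(h)\le\gamma\}.
\]
When $E=\ell^p$, also define
\[
\gamma_{p,q}(h)=\|Q\|_p\|P\|_q\prod_{l=1}^D\|B_l\|_{p,q},\qquad \cH_{p,q,\gamma}=\{h:\gamma_{p,q}(h)\le\gamma\},
\]
where $\|B\|_{p,q}$ is the $\ell^q$ norm of the $\ell^p$ norms of the rows of $B$.
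\end{definition}

The first capacity is a path norm in the sense of \citet{NTS15}. By the H\"older and Minkowski inequalities, the second is at most the CNN capacity of \citet{Kim22}, even after all mode-counting factors are deleted from the latter.

\subsection{Main Results}

Fix inputs $\mathbf a=(a_1,\dots,a_m)$ with $\|a_i\|\le1$, and write $h(\mathbf a)=(h(a_i))_i$. Let $V$ be the Euclidean space $(L^2)^m$, or $(L^2)^{mH}$ when all channels are tracked. Let $g$ be a standard Gaussian vector in $V$. Layers act on $V$ sample by sample. The first lemma combines the Gaussian form of the vector contraction inequality \citep{Maurer16} with Jensen's inequality.

\begin{lemma}[Reduction to an exponential moment]\label{lem:reduction}
Suppose that, for all such $\mathbf a$ and all $\lambda>0$,
\[
\E\exp\Big(\lambda\sup_{h\in\cH}\ip g{h(\mathbf a)}\Big)\le\exp(J+\lambda^2m/2).
\]
Then $\Rad(\cH)\le\sqrt{\pi J/m}$.
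\end{lemma}

\begin{proof}
Jensen's inequality gives $\E\sup_h\ip g{h(\mathbf a)}\le\inf_\lambda(J/\lambda+\lambda m/2)=\sqrt{2Jm}$. Let $\xi_i$ be independent standard Gaussians. Jensen's inequality in $|\xi_i|$ and the Sudakov--Fernique inequality give
\[
\E\sup_h\sum_i\epsilon_i\ell_i(h(a_i))\le\sqrt{\frac\pi2}\,\E\sup_h\sum_i\xi_i\ell_i(h(a_i))\le\sqrt{\frac\pi2}\,\E\sup_h\ip g{h(\mathbf a)}.\qedhere
\]
\end{proof}

For a set $\cT$ of pairs $(v,\theta)\in V\times\R$, with $v$ bounded and $\theta$ bounded above, put
\[
Z_\lambda(\cT)=\E\exp\sup_{(v,\theta)\in\cT}\big(\lambda\ip gv+\theta\big).
\]
For a subset of $V$, we use the same notation with $\theta=0$. The next lemma is the contraction argument of \citet[Theorem 4.12]{LT91}, with the offset $\theta$ carried along.

\begin{lemma}[Removing an activation]\label{lem:activation}
If $\varphi:\R\to\R$ is $1$-Lipschitz and $\varphi(0)=0$, then
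\[
Z_\lambda(\{(\varphi(v),\theta):(v,\theta)\in\cT\})\le Z_\lambda(\cT).
\]
\end{lemma}

\begin{proof}
We can write $\lambda\ip gv=\sum_z\epsilon_zw_zv_z$, where $z$ runs over the entries of $v$, the $w_z$ are nonnegative, and the $\epsilon_z$ are independent signs that are independent of $w$. We remove $\varphi$ from one entry at a time.

Condition on everything except $\epsilon_z$, and absorb the other entries into $\theta$. Put $x_\pm=\sup(\theta\pm w_zv_z)$. For any two pairs $(v,\theta)$ and $(v',\theta')$, let $y_+=\theta+w_z\varphi(v_z)$ and $y_-=\theta'-w_z\varphi(v'_z)$. Since $|\varphi(t)|\le|t|$, we have $\max(y_+,y_-)\le\max(x_+,x_-)$. Moreover,
\[
y_++y_-\le\theta+\theta'+w_z|v_z-v'_z|\le x_++x_-.
\]
The exponential is convex and increasing, so these two inequalities imply $e^{y_+}+e^{y_-}\le e^{x_+}+e^{x_-}$. Take the supremum over the two pairs.
\end{proof}

The next two lemmas are the core of the proof. For a probability measure $\mu$ on the linear contractions of $V$, define the \emph{cost} of a linear map $T$ by
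\[
I_\mu(T)=\inf\Big\{\KL(\mu'\,\|\,\mu):\ \mu'\text{ is a probability measure with }\int U\,d\mu'(U)=T\Big\}.
\]

\begin{lemma}[Removing a linear map]\label{lem:linear}
For every such $\mu$,
\[
Z_\lambda\big(\{(Tv,\theta-I_\mu(T)):(v,\theta)\in\cT,\ I_\mu(T)<\infty\}\big)\le Z_\lambda(\cT).
\]
\end{lemma}

\begin{proof}
Let $F(y)=\sup_{\cT}(\lambda\ip yv+\theta)$, which is convex in $y$. If $\mu'$ has mean $T$, the Donsker--Varadhan inequality gives
\[
\lambda\ip g{Tv}+\theta-\KL(\mu'\|\mu)=\int\big(\lambda\ip{U^\top g}v+\theta\big)d\mu'(U)-\KL(\mu'\|\mu)\le\log\int e^{F(U^\top g)}d\mu(U).
\]
The right side does not depend on $T$, $\mu'$, $v$ or $\theta$. Hence the left side of the lemma is at most $\int\E e^{F(U^\top g)}d\mu(U)$.

For a contraction $U$, the vector $g$ has the law of $U^\top g+(\mathrm{Id}-U^\top U)^{1/2}g'$, where $g'$ is an independent copy of $g$. Jensen's inequality in $g'$ gives $\E e^{F(U^\top g)}\le\E e^{F(g)}=Z_\lambda(\cT)$.
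\end{proof}

Let $\mu_{\rm F}$ be the law of $T_U$, where the $U_k$, $k\in\cK$, are independent Haar-distributed $H\times H$ unitary matrices and $U_0$ is replaced by its entrywise real part. For $H=1$, this gives each nonzero mode an independent uniform phase. Let $\mu_{\rm P}$ be the law of the real part of one Haar unitary matrix, acting on the channels at every grid point. Both measures are supported on contractions.

\begin{lemma}[Cost of a multiplier]\label{lem:poisson}
Let $0<\zeta<1$. If $R$ is an $H$-channel multiplier with $\|R\|_\infty\le1-\zeta$, and $A$ is a real $H\times H$ matrix with $\|A\|\le1-\zeta$, then
\[
I_{\mu_{\rm F}}(T_R)\le\frac{H\log(1/\zeta)}{(1-\zeta)^2}\sum_{k\in\cK}\|R_k\|_F^2,\qquad
I_{\mu_{\rm P}}(A)\le\frac{H\log(1/\zeta)}{(1-\zeta)^2}\|A\|_F^2 .
\]
\end{lemma}

\begin{proof}
We use the Poisson formula for the matrix ball \citep{Hua63}. For $W\in\mathbb C^{H\times H}$ with $\|W\|<1$, the function
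\[
\Pi_W(U)=\frac{\det(\mathrm{Id}-WW^*)^H}{|\det(\mathrm{Id}-UW^*)|^{2H}}
\]
is a probability density with respect to Haar measure on the unitary group. It satisfies $\int f(U)\Pi_W(U)\,dU=f(W)$ for every $f$ holomorphic near the closed unit ball of the operator norm. For $H=1$, which is all that Theorem \ref{thm:upper} needs, this is the Poisson formula for the disc.

Taking $f$ to be a matrix entry shows that $\Pi_W$ has mean $W$. Taking $f(U)=\log\det(\mathrm{Id}-UW^*)=-\sum_{j\ge1}\operatorname{tr}((UW^*)^j)/j$ and passing to real parts gives
\[
\int\Pi_W\log\Pi_W\,dU=-H\log\det(\mathrm{Id}-WW^*).
\]
By convexity, $-\log(1-x)\le x(1-\zeta)^{-2}\log(1/\zeta)$ for $0\le x\le(1-\zeta)^2$. So if $\|W\|\le1-\zeta$, the last display is at most $H(1-\zeta)^{-2}\log(1/\zeta)\|W\|_F^2$.

Now draw the $U_k$ independently with densities $\Pi_{R_k}$. Then $T_U$ has mean $T_R$, and the divergences add. Taking the real part of $U_0$ preserves its mean, which is real, and does not increase the divergence. The proof for $A$ is the same.
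\end{proof}

A zero coefficient costs nothing in Lemma \ref{lem:poisson}, and there is no charge for the positions of the nonzero coefficients. This is why not even $\log K$ or $\log N$ appears below.

\begin{theorem}[Every solid norm]\label{thm:upper}
Let $\sigma$ be positively homogeneous, for example ReLU. For every solid norm and all $N,K,H,D,m$,
\[
\Rad(\cH_{E,\gamma})\le\frac{C\gamma}{\sqrt m}\Big(\kappa_{\Delta m}\sqrt{\Delta\log(2\Delta)}+\sqrt{D\log(2c)}\Big),
\]
and $\kappa_{\Delta m}\le\sqrt\Delta\,\kappa_m$.
\end{theorem}

\begin{proof}
By scaling, assume $\gamma=1$. Put $\zeta=1/(4\Delta)$ and $n=\Delta m$. If $\Delta<D$, then $\kappa_1\le1-1/\Delta\le1-2\zeta$. If $\Delta=D$, divide the norm by $1-2\zeta$, keeping $\Delta$, $\zeta$ and $n$ fixed. This decreases the profile and increases capacities by a factor of at most $(1-\frac1{2D})^{-D}\le2$. So, at the price of a factor $2$, we may assume that $\|R\|_\infty\le1-2\zeta$ on the unit ball $\cB$ of $E$.

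\emph{Step 1: normalized neurons.} Let $\cN_0$ consist of the identity map, and let
\begin{equation}\label{eq:classes}
\cN_l=\sigma\circ\conv\{\pm S_tf,\ T_Rf:\ f\in\cN_{l-1},\ t\le c,\ R\in\cB\}.
\end{equation}
Every $f\in\cN_l$ satisfies $\|f(a)\|\le\|a\|$. Put $\omega_l=B_l\cdots B_1|P|$. We claim that $v_{l,j}\in\omega_{l,j}\cN_l$ for $l\ge1$. Indeed, by induction the argument of $\sigma$ in $v_{l,j}$ is a nonnegative combination of the maps listed in \eqref{eq:classes}, with total weight $\omega_{l,j}$. Homogeneity moves this weight outside $\sigma$. Consequently, $\cH_{E,1}\subset\conv(\pm\cN_D)$.

\emph{Step 2: truncation.} Let $\cB'$ be the set of $R\in\cB$ with at most $n$ nonzero coefficients, and define $\cN'_l$ by \eqref{eq:classes} with $\cB'$ in place of $\cB$. Keeping the $n$ largest coefficients of $R\in\cB$ gives $R'\in\cB'$ with $\|R-R'\|_\infty\le\tau:=\kappa_n/\sqrt n$.

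We claim that each $f\in\cN_l$ is within $\tau/(2\zeta)$ of some $f'\in\cN'_l$, uniformly over $\|a\|\le1$. This is clear for $l=0$. Shifts, convex combinations and $\sigma$ do not increase the error, and
\[
\|T_Rf(a)-T_{R'}f'(a)\|\le(1-2\zeta)\frac\tau{2\zeta}+\tau=\frac\tau{2\zeta}.
\]
This proves the claim. Since $\tau/(2\zeta)=2\kappa_n\sqrt{\Delta/m}$ and the losses are $1$-Lipschitz,
\begin{equation}\label{eq:truncation}
\Rad(\cH_{E,1})\le\Rad(\conv(\pm\cN'_D))+2\kappa_n\sqrt{\Delta/m}.
\end{equation}

\emph{Step 3: removing the layers.} Let $Z_l=Z_\lambda(\cN'_l(\mathbf a))$, so that $Z_0\le e^{\lambda^2m/2}$. For $R\in\cB'$, the multiplier $W=R/(1-\zeta)$ satisfies $\|W\|_\infty\le1-\zeta$ and $\|W\|_2\le\kappa_n/(1-\zeta)$. Since $(1-\zeta)^{-4}\le4$, Lemma \ref{lem:poisson} with one channel gives
\[
I_{\mu_{\rm F}}(T_W)\le I:=4\kappa_n^2\log(4\Delta).
\]
Apply Lemma \ref{lem:linear} with parameter $(1-\zeta)\lambda$, and then Jensen's inequality:
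\[
\E\exp\Big(\lambda\sup_{R\in\cB',\,f\in\cN'_{l-1}}\ip g{T_Rf(\mathbf a)}\Big)\le e^IZ_{(1-\zeta)\lambda}(\cN'_{l-1}(\mathbf a))\le e^IZ_{l-1}^{1-\zeta}.
\]
Lemma \ref{lem:linear} with a point mass bounds the corresponding quantity for each of the $2c$ maps $\pm S_t$ by $Z_{l-1}$. Lemma \ref{lem:activation} removes $\sigma$, and a convex hull does not change a linear supremum. Bounding a maximum of exponentials by their sum, we obtain
\[
Z_l\le2cZ_{l-1}+e^IZ_{l-1}^{1-\zeta}\le(2c+1)\max\{Z_{l-1},e^{I/\zeta}\}.
\]
By induction, $\log Z_D\le D\log(2c+1)+I/\zeta+\lambda^2m/2$. Thus Lemma \ref{lem:reduction} applies to $\conv(\pm\cN'_D)$ with
\[
J=\log2+D\log(2c+1)+16\Delta\kappa_n^2\log(4\Delta).
\]
Together with \eqref{eq:truncation}, this proves the theorem.
\end{proof}

The following variant covers tanh and, after division by their Lipschitz constants, GELU and SiLU.

\begin{theoremprime}[Nonhomogeneous activations]
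Let $\Lambda\ge2$. Suppose that there are positively homogeneous functions $\sigma_0,\sigma_\infty$ with $|\sigma(x)-\sigma_0(x)|\le\Lambda x^2$ and $|\sigma(x)-\sigma_\infty(x)|\le\Lambda$ for all $x$. If the inputs are also required to satisfy $\|a_i\|_\infty\le\Lambda$, then Theorem \ref{thm:upper} holds with $\log(2c)$ replaced by $\log(\Lambda cDm)$.
\end{theoremprime}

\begin{proof}
Put $\sigma_\omega(x)=\sigma(\omega x)/\omega$ for $\omega>0$, and allow any $\sigma_\omega$ in place of $\sigma$ in \eqref{eq:classes}. These functions are $1$-Lipschitz and vanish at zero, so Steps 1 and 2 go through.

For $R\in\cB'$, the Cauchy--Schwarz inequality gives $\|T_Rv\|_\infty\le\sqrt{2n}\|v\|$. Hence all arguments of activations in the classes $\cN'_l$ lie in $[-M,M]$, where $M=\max(\Lambda,\sqrt{2n})$. On this interval,
\[
|\sigma_\omega-\sigma_0|\le\Lambda\omega M^2,\qquad|\sigma_\omega-\sigma_\infty|\le\Lambda/\omega,\qquad|\sigma_\omega-\sigma_{\omega'}|\le2M|\log(\omega/\omega')|.
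\]
So a subfamily of at most $(\Lambda Dm)^C$ functions approximates every $\sigma_\omega$ within $1/(Dm)$ on $[-M,M]$. Restricting to this subfamily adds at most $1/m$ to \eqref{eq:truncation}. In Step 3, it multiplies the factor $2c+1$ by the size of the subfamily.
\end{proof}

A path norm can be much larger than the product of the operator norms of the layers. The next theorem uses that product, at the price of a factor $\sqrt H$. Take $c=1$, and regard $A_l$ and $R_{l,k}$ as $H\times H$ matrices. Define the stable rank of a layer, with $0/0=0$, as
\[
r_l=\frac{\|A_l\|_F^2}{\|A_l\|^2}+\frac{\sum_k\|R_{l,k}\|_F^2}{\|R_l\|_\infty^2}.
\]

\begin{theorem}[Operator norms, any Lipschitz activation]\label{thm:spectral}
Let $r\ge D$. Let $\cH$ be the class of FNOs with $\|P\|_2\le C_P$, $\|Q\|_2\le C_Q$, $\|A_l\|+\|R_l\|_\infty\le C_l$ for each $l$, and $\sum_lr_l\le r$. With $\gamma=C_PC_QC_1\cdots C_D$,
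\[
\Rad(\cH)\le C\gamma\sqrt{\frac{Hr\log(2D)}m}.
\]
\end{theorem}

\begin{proof}
Put $\zeta=1/(2D+4)$. Rescale each layer by a fixed constant so that all $D+2$ norm bounds equal $1-\zeta$. The activation of each layer becomes a fixed function $x\mapsto\sigma(\omega x)/\omega$, and the stable ranks do not change. The original output is the new output times $\gamma(1-\zeta)^{-D-2}\le2\gamma$. Pad the input with zero channels, and pad $P$ and $Q$ to $H\times H$ matrices of rank at most one.

Let $\mu=(\mu_{\rm P}+\mu_{\rm F})/2$. For a layer with $s=\|A\|+\|R\|_\infty>0$, write
\[
A+T_R=\frac{\|A\|}s\cdot\frac{sA}{\|A\|}+\frac{\|R\|_\infty}s\cdot T_{sR/\|R\|_\infty},
\]
omitting a term if it vanishes. The cost $I_\mu$ is convex, and it is at most $\log2+\min(I_{\mu_{\rm P}},I_{\mu_{\rm F}})$. Lemma \ref{lem:poisson} therefore gives
\[
I_\mu(A_l+T_{R_l})\le\log2+Hr_l\log(1/\zeta).
\]
The zero map has cost zero, and the same bound holds for $P$ and $Q$ with $r_l$ replaced by $1$. The total cost of any network in $\cH$ is thus at most $J=(D+2)\log2+H(r+2)\log(2D+4)$.

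Starting at the output, apply Lemmas \ref{lem:linear} and \ref{lem:activation} alternately. At each step the offset $\theta$ is minus the cost of the linear maps not yet removed. This gives
\[
\E\exp\sup_h\big(\lambda\ip g{h(\mathbf a)}-\text{total cost of }h\big)\le\E e^{\lambda\ip g{\mathbf a}}\le e^{\lambda^2m/2}.
\]
Lemma \ref{lem:reduction} completes the proof, since $J\le CHr\log(2D)$.
\end{proof}

This has the form of the bound of \citet{NBS18}, but without their additional factor $D$. The width here counts channels only, and the pointwise weights are counted once rather than once per grid point.

\begin{corollary}[Generalization error bound for FNO]\label{cor:gen}
Let $\cH$ be one of the classes above, and suppose that $\|a\|\le1$ and $\|u\|\le\gamma$ almost surely. In the case of Theorem 1$'$, suppose also that $\|a\|_\infty\le\Lambda$. For each $e\in\{1,2\}$, with probability at least $1-\delta$, every $h\in\cH$ satisfies
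\[
\mathcal L^{(e)}_\cD(h)-\mathcal L^{(e)}_S(h)\le2(4\gamma)^{e-1}\Rad(\cH)+(2\gamma)^e\sqrt{\frac{\log(1/\delta)}{2m}}.
\]
\end{corollary}

\begin{proof}
All outputs lie in the ball of radius $\gamma$. On this ball the loss takes values in $[0,(2\gamma)^e]$ and is $(4\gamma)^{e-1}$-Lipschitz, and it extends to $L^2$ with the same Lipschitz constant. Apply symmetrization and McDiarmid's inequality.
\end{proof}

\section{Sharpness}

In place of numerical experiments, we test the bounds against explicit networks and distributions. We then read off the dependence on $p$ and $q$, on the modes, and on the depth. Throughout this section $\sigma$ is ReLU.

\begin{theorem}[Lower bounds for every solid norm]\label{thm:lower}
Fix any solid norm and any $N,K,H,D,m$. The following statements hold, with distributions that satisfy $\|a\|\le1$ and $\|u\|\le\gamma$.
\begin{enumerate}
\item[(a)] For every learning algorithm $S\mapsto\hat h$, whether or not it outputs an FNO, there is a distribution with
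\[
\E\,\mathcal L^{(1)}_\cD(\hat h)-\inf_{h\in\cH_{E,\gamma}}\mathcal L^{(1)}_\cD(h)\ge\frac{\gamma\kappa_m}{16\sqrt m}.
\]
\item[(b)] $\Rad(\cH_{E,\gamma})\ge\gamma\kappa_m/(32\sqrt m)$.
\item[(c)] There is a distribution with $\E\sup_{h\in\cH_{E,\gamma}}\big(\mathcal L^{(2)}_\cD(h)-\mathcal L^{(2)}_S(h)\big)\ge\gamma^2\kappa_m/\sqrt{10m}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By solidity, the unit ball contains a multiplier with positive coefficients $\rho_k$ on $n\le m$ frequencies, zero elsewhere, and $\sum_k\rho_k^2=\kappa_m^2$. Let $\phi_k(x)=\sqrt2\cos(k\cdot x)$ for $k\ne0$, and $\phi_0=1$. These are unit vectors.

For $s\in\{\pm1\}^n$, let $h_s$ use one channel, with $P=1$ and $Q=\gamma$. Its first layer is the multiplier $(s_k\rho_k)_k$, and the linear part of each later layer is the identity. Then $h_s\in\cH_{E,\gamma}$, and
\[
h_s(\phi_k)=y_k^{s_k},\qquad\text{where }y_k^\pm=\gamma\rho_k\sigma(\pm\phi_k)\text{ and }y_k^+-y_k^-=\gamma\rho_k\phi_k.
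\]
Draw $a=\phi_k$ with probability $w_k=\frac12(\rho_k^2/\kappa_m^2+1/n)$. Note that
\begin{equation}\label{eq:weights}
mw_k\ge\tfrac12,\qquad\sum_k\rho_k\sqrt{w_k}\ge\kappa_m/\sqrt2.
\end{equation}

(a) We use Assouad's method \citep[Chapter 2]{Tsybakov09}. Put $\eta_k=(8mw_k)^{-1/2}\le\frac12$. Under $\cD_s$, the label of $\phi_k$ is $y_k^{s_k}$ with probability $(1+\eta_k)/2$, and is $y_k^{-s_k}$ otherwise. The triangle inequality gives, for any map $h$,
\[
\mathcal L^{(1)}_{\cD_s}(h)-\mathcal L^{(1)}_{\cD_s}(h_s)\ge\sum_kw_k\eta_k\|h(\phi_k)-y_k^{s_k}\|.
\]
If $s$ and $s'$ differ only at $k$, the two laws of the sample have divergence
\[
mw_k\eta_k\log\frac{1+\eta_k}{1-\eta_k}\le3mw_k\eta_k^2=\frac38.
\]
By Pinsker's inequality, their total variation distance is less than $\frac12$. Since $\|y_k^+-y_k^-\|=\gamma\rho_k$, the average of $\E\|\hat h(\phi_k)-y_k^{s_k}\|$ over uniform $s$ is at least $\gamma\rho_k/4$. By \eqref{eq:weights}, the average excess risk is at least
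\[
\frac\gamma4\sum_k\rho_k\sqrt{\frac{w_k}{8m}}\ge\frac{\gamma\kappa_m}{16\sqrt m}.
\]

(b) By symmetrization, empirical risk minimization over the finite set $\{h_s\}$ has expected excess risk at most $2\Rad(\cH_{E,\gamma})$ relative to that set. Compare this with the last display.

(c) Given $a=\phi_k$, let $u=\xi\gamma\phi_k$, where $\xi$ is an independent uniform sign. Splitting both losses according to the input writes the gap of $h_s$ as $\sum_kG_k(s_k)$, with $\E G_k(\pm1)=0$. Its expected maximum over $s$ is $\frac12\sum_k\E|G_k(1)-G_k(-1)|$.

The difference $G_k(1)-G_k(-1)$ is a function of the inputs plus $2\gamma^2\rho_kX_k/m$, where $X_k=\sum_{i:a_i=\phi_k}\xi_i$. Given the inputs, $X_k$ is symmetric. So the expected maximum is at least $\gamma^2\sum_k\rho_k\E|X_k|/m$. We have $\E X_k^2=mw_k$ and $\E X_k^4\le mw_k+3(mw_k)^2\le5(mw_k)^2$. H\"older's inequality gives $\E|X_k|\ge\sqrt{mw_k/5}$, and \eqref{eq:weights} finishes the proof.
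\end{proof}

Empirical risk minimization for $\mathcal L^{(1)}$ has expected excess risk at most $2\Rad$. By Theorems \ref{thm:upper} and \ref{thm:lower}, it therefore attains the minimax rate. When $\kappa_1=1$, the upper and lower bounds differ by a factor of at most $CD\sqrt{\log(2cD)}$. This normalization can always be arranged by scaling the norm.

\medskip
\noindent{\bf Dependency on $p$ and $q$.} For the group norms, the two theorems give the following formula.

\begin{corollary}[All group norms]\label{cor:pq}
Let $p,q\in[1,\infty]$, $\alpha=(1/p^*-1/q)_+$ and $\nu=(1/2-1/p)_+$. Put
\[
\Gamma=\gamma H^{(D+1)\alpha}\,\frac{\min(K,m)^\nu}{\sqrt m}.
\]
Then, for all $N,K,H,D,m$,
\[
\Gamma/32\ \le\ \Rad(\cH_{p,q,\gamma})\ \le\ CD^{1/2+\nu}\sqrt{\log(2cD)}\ \Gamma.
\]
If $K\le m$, then $D^{1/2+\nu}$ can be replaced by $D^{1/2}$. For fixed $\gamma$, $c$ and $D$, the complexity tends to zero uniformly in $N,K,H$ if and only if $p<\infty$ and $1/p+1/q\ge1$. In that case the uniform rate is exactly $m^{-1/\max(p,2)}$.
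\end{corollary}

\begin{proof}
For $E=\ell^p$, we have $\kappa_n=\min(K,n)^\nu$ and $\Delta=D$. H\"older's inequality gives $\|P\|_{p^*}\le H^\alpha\|P\|_q$ and $\|B_l\omega\|_{p^*}\le H^\alpha\|B_l\|_{p,q}\|\omega\|_{p^*}$. Hence $\gamma_E(h)\le H^{(D+1)\alpha}\gamma_{p,q}(h)$, and Theorem \ref{thm:upper} gives the upper bound.

If $\alpha=0$, the lower bound follows because the networks $h_s$ of Theorem \ref{thm:lower} belong to $\cH_{p,q,\gamma}$. If $\alpha>0$, use $H$ identical channels, as in \citet{NTS15}. Set $P_j=H^{-1/q}$ and $Q_j=\gamma H^{-1/p}$, and join every pair of channels by $H^{-1/p-1/q}$ times the corresponding linear map of $h_s$. This network belongs to $\cH_{p,q,\gamma}$ and computes $H^{(D+1)\alpha}h_s$. So the proof of Theorem \ref{thm:lower} applies with $\gamma H^{(D+1)\alpha}$ in place of $\gamma$. The last two assertions follow from the two-sided bound.
\end{proof}

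\noindent{\bf Dependency on the number of modes.} Suppose that the group norms of the weights are held fixed. For $p\le2$, additional modes cost nothing. For $p>2$, they cost $K^{1/2-1/p}$ until $K$ reaches $m$, and nothing further. In neither case does the exponent depend on $D$.

More generally, fix a solid norm on all frequencies, and let $K$, $N$ and $H$ be arbitrary. By Theorems \ref{thm:upper} and \ref{thm:lower}, the FNOs of a given depth and capacity are uniformly learnable if and only if $\kappa_m/\sqrt m\to0$. This holds exactly when, for each $t>0$, the number of coefficients of modulus greater than $t$ is bounded over the unit ball. Indeed, a bound $n_t$ on this number gives $\kappa_m^2/m\le t^2+n_t/m$, and the absence of a bound gives $\kappa_m^2/m\ge t^2$.

As an example, take $\|R\|_E=\max_k(2+|k|)^s|R_k|$ with $s>0$, which describes multipliers that gain $s$ derivatives. Then $\kappa_1\le2^{-s}$, so $\Delta$ is bounded in terms of $s$ alone. If $\cK$ contains the $m$ lowest frequencies, then $\kappa_m^2$ is of order $\sum_{j\le m}j^{-2s/d}$. For $m\ge2$, the complexity at unit capacity is therefore of order
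\[
m^{-s/d}\quad(s<d/2),\qquad\sqrt{(\log m)/m}\quad(s=d/2),\qquad m^{-1/2}\quad(s>d/2).
\]
The constants depend only on $s$ and $d$, and the upper bound has one additional term $C\sqrt{D\log(2c)/m}$.

\medskip
\noindent{\bf Dependency on depth.} In the preceding example the depth does not multiply the main term. When $\kappa_1=1$ it can, because a layer may then pass many modes without loss.

\begin{theorem}[Depth and modes can multiply]\label{thm:depth}
Let $d=H=c=1$, $E=\ell^\infty$ and $\cK=\{0,\dots,K-1\}$, where $K\ge C\log(2D)$. For all sufficiently large $N$,
\[
\Rad(\cH_{E,1})\ge\frac{\min\{1,\sqrt{DK/m}\}}{C\log^{3/2}(2D)}.
\]
\end{theorem}

\begin{proof}
Let $b=\lceil C_0\log(2D)\rceil$ for a large absolute constant $C_0$, and let $\chi^0=(1,\dots,1)\in\R^b$. There are $\chi^1,\dots,\chi^D\in\{\pm1\}^b$ with
\begin{equation}\label{eq:flat}
\sup_x\Big|\sum_{t=1}^b\chi^l_t\chi^{l'}_te^{\mathrm itx}\Big|\le b/4\qquad(0\le l<l'\le D).
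\end{equation}
To see this, choose them independently and uniformly. Each polynomial has derivative at most $b^2$, so it suffices to bound it by $b/8$ at $26b$ equally spaced points. By Hoeffding's inequality, each such bound fails with probability at most $4e^{-b/256}$. A union bound proves \eqref{eq:flat}.

Let $n_0=\lfloor(K-1)/b\rfloor\ge K/(2b)$. For $0\le j<n_0$ and $1\le l\le D$, define
\[
a_{jl}(x)=\frac15\Big(1-\frac4b\sum_{t=1}^b\chi^l_t\cos((jb+t)x)\Big),\qquad\text{so that }\|a_{jl}\|_\infty\le1.
\]
Given bits $s_{jl}\in\{0,1\}$, let $M_{l,jb+t}=\chi^l_t$ if $s_{jl}=1$. Let all other coefficients of $M_0,\dots,M_D$ equal $1$. Consider the network with $P=Q=1$, no local weights, and multipliers $R_{l,k}=M_{l,k}M_{l-1,k}$. It has capacity one.

Run this network on $a_{jl}$. Until a ReLU changes its argument, the argument at layer $l'$ is $T_{M_{l'}}a_{jl}$. By \eqref{eq:flat}, this is nonnegative unless $l'=l$ and $s_{jl}=1$. So the output has mean $1/5$ if $s_{jl}=0$.

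If $s_{jl}=1$, the argument at layer $l$ is $(1-f_j)/5$, where $f_j(x)=\frac4b\sum_t\cos((jb+t)x)$. For $|x|\le1/(4b)$, we have $f_j(x)\ge4\cos(jbx)-1$. On at least one ninth of this interval, $\cos(jbx)\ge3/4$, and hence $f_j\ge2$. So for large $N$, the ReLU raises the mean by at least $1/(Cb)$. Later layers cannot lower the mean, since their multipliers equal $1$ at $k=0$ and $\sigma(x)\ge x$.

Now take $n=\min(n_0D,m)$ of these inputs, each repeated $\lfloor m/n\rfloor$ times, with the loss $v\mapsto\ip v1-1/5$. Give the remaining samples zero loss. Set $s_{jl}=1$ exactly when the signs attached to $a_{jl}$ have positive sum. Khintchine's inequality gives $\Rad(\cH_{E,1})\ge\sqrt{n/m}/(Cb)$, which proves the theorem.
\end{proof}

For this class, Theorem \ref{thm:upper} gives the upper bound $C\sqrt{DK\log(2D)/m}$. The networks in the proof have $r_l=K$, so Theorem \ref{thm:spectral} gives the same bound for them. Both theorems are therefore sharp here in $D$, $K$ and $m$ together, up to a factor $C\log^2(2D)$, whenever $DK\le m$.

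\section{Conclusion}

A solid norm on the Fourier multipliers affects the worst-case generalization of an FNO only through its profile $\kappa_m$. The resulting rate $\kappa_m/\sqrt m$ is already forced by one Fourier layer, and it is not worsened by width, resolution or any fixed depth. This determines which group norms control generalization and what the modes cost under each of them.

Some questions remain. For $\ell^p$ norms with $p<\infty$, our bounds differ by a polynomial factor in $D$, and we have not determined the exact dependence on depth. We have not shown that the factor $\sqrt H$ in Theorem \ref{thm:spectral} is necessary. The results are stated for scalar fields and networks without biases. Finally, the lower bounds use inputs at high frequencies, so faster rates may hold when the inputs are known to be smooth.

\end{document}
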